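\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dk}{\Delta(K)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{On the Optimal Rate of Convergence of the Markovian Persuasion Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Markovian persuasion, a sender observes a finite Markov chain and decides what a myopic receiver learns about it. Shaiderman (2025, \cite{Sh}) proved that for an ergodic chain the $\delta$-discounted value is within $O((1-\delta)\log\frac1{1-\delta})$ of its limit. We determine the optimal rate, with and without ergodicity. For an ergodic chain and payoffs in $[0,1]$, the error is at most $\min\{1,5\tau(1-\delta)\}$, where $\tau$ is an explicit mixing time. For every such chain and every $\delta$, this is the worst-case error up to a universal factor. At each prior, the error divided by $1-\delta$ also converges. For an arbitrary chain and a receiver with finitely many actions, the error is $O(1/\log\frac1{1-\delta})$, and a single game with $32$ states attains this order. The linear rate extends to Markov chain games with ergodic chains and incomplete information on one or both sides.

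\medskip
\noindent\textbf{MSC Subject Classification:} 91A25, 91A27, 91A28
\end{abstract}

\section{Introduction}

\textbf{The Markovian persuasion game.}
In the model of Kamenica and Gentzkow \cite{KG}, an informed sender commits to a signal in order to steer the action of a receiver. Ely \cite{Ely}, Renault, Solan, and Vieille \cite{RSV}, and Lehrer and Shaiderman \cite{MP,MPSR} study a repeated version in which the state follows a Markov chain. Information released today then restricts the beliefs that can be induced tomorrow, and the sender's value $v_\delta$ depends on her discount factor $\delta$.

For an ergodic chain, $v_\delta$ converges uniformly to a constant $v_\infty$ as $\delta\to1^-$ \cite{MP}. Shaiderman \cite{Sh} showed that $v_\delta$ is non-increasing in $\delta$ at any invariant prior, and used this to prove, for ergodic chains, that
\begin{equation}\label{eq:old}
\|v_\delta-v_\infty\|_\infty=O\Big((1-\delta)\log\frac1{1-\delta}\Big).
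\end{equation}
To our knowledge, this is the best bound available for the model, and no rate was known for general chains.

\textbf{The main results.}
Theorem \ref{thm:linear} removes the logarithm from \eqref{eq:old}. Under ergodic dynamics the error is of exact order $1-\delta$ in every game whose one-shot value is not constant. The theorem also identifies, up to a universal factor, the best constant for each chain. Theorem \ref{thm:first} refines this to an expansion $v_\delta(q)=v_\infty+(1-\delta)h(q)+o(1-\delta)$ at every prior $q$, and characterizes $h$.

Theorem \ref{thm:log} drops all assumptions on the chain. If the receiver has finitely many actions, the values converge uniformly at rate $O(1/\log\frac1{1-\delta})$, and this rate is optimal. Thus, once ergodicity fails, a game given by finitely many numbers can converge more slowly than every power of $1-\delta$.

\textbf{The rounding technique.}
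The sender's payoff is discontinuous in the belief, so a tiny probability can matter a great deal. In our slow example a probability $\eps$ is doubled repeatedly and yields a reward after about $\log(1/\eps)$ stages. To prove that nothing slower can happen, we round to zero all probabilities below a threshold that is uniform on a logarithmic scale. Rounding destroys Bayes plausibility, but it does significant damage only when some probability is close to the threshold, and this is rare.

\textbf{Connection to zero-sum repeated games.}
The bound \eqref{eq:old} is also proved in \cite{Sh} for the Markov chain games of Renault \cite{Re}. That paper asks whether the bound is tight, and whether a rate can be obtained in the two-sided model of Gensbittel and Renault \cite{GR}. Theorem \ref{thm:games} gives the linear rate in both models when the chains are ergodic.

\textbf{Additional related literature.}
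Several of our tools come from earlier work. Bounding the oscillation of a value function through concavity is a known method for partially observed decision processes; see Platzman \cite{Pl} and Hsu, Chuang, and Arapostathis \cite{HCA}. The proof of Theorem \ref{thm:first} adapts the selection argument of Davini, Fathi, Iturriaga, and Zavidovique \cite{DFIZ}, with concavity taking the place of their continuity assumptions. The non-revealing problem and the formula for the limit in Theorem \ref{thm:log} follow Renault \cite{Re}, who extended the approach of Aumann and Maschler \cite{AM}. In those games payoffs are Lipschitz in the beliefs, a property that is missing here.

\textbf{Organization of the paper.}
Section \ref{sec:model} presents the model and Section \ref{sec:results} the results. Section \ref{sec:tools} collects common tools, and Sections \ref{sec:p1}--\ref{sec:p4} prove the four theorems. Appendix \ref{app:slow} treats an example with a continuum of actions. Appendix \ref{app:mono} sharpens the monotonicity theorem of \cite{Sh} and answers a further question raised there.

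\section{The Markovian Persuasion Model}\label{sec:model}

\subsection{The Utilities}

The set of states is $K=\{1,\dots,k\}$, with $k\ge2$. The receiver has an action set $B$, either finite or equal to $[0,1]$, and a utility $W:K\times B\to\R$. The sender's utility $V$ is normalized to take values in $[0,1]$. Let $Q_b\subseteq\dk$ be the set of beliefs at which $b$ is optimal for the receiver. Ties are broken in the sender's favor, so her payoff at the belief $p$ is
\[
u(p)=\max\Big\{\sum_{\ell\in K}p^\ell V(\ell,b)\,:\,p\in Q_b\Big\}.
\]
As in \cite{Sh}, $u$ is taken to be well defined and upper semi-continuous. This is automatic if $B$ is finite, or if $V$ and $W$ are continuous. If $B$ is finite, each $Q_b$ is a polytope.

\subsection{The Beliefs and the Value}

The state follows a Markov chain with initial law $q$ and transition matrix $M$. The sender observes the chain and commits to a policy that sends one of finitely many signals at each stage. Let $\mathcal F_n$ be generated by the first $n$ signals, and let $p_n$ be the conditional law of the $n$'th state given $\mathcal F_n$. Then
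\[
\E p_1=q,\qquad \E[p_{n+1}\mid\mathcal F_n]=p_nM .
\]
The $\delta$-discounted value $v_\delta(q)$ is the supremum over policies of
\[
(1-\delta)\sum_{n\ge1}\delta^{n-1}\E u(p_n).
\]
It does not depend on the number of signals, provided there are at least $k$ \cite[Section 4.2]{Sh}. The one-shot value $v_0$ is the concavification $\Cav u$.

Throughout, $\lambda:=1-\delta$. Beliefs are row vectors, inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the $\ell_1$-norm. We write $\osc f=\sup f-\inf f$.

\section{Main Results}\label{sec:results}

\subsection{The Exact Rate under Ergodic Dynamics}

Let $M$ be ergodic, that is, irreducible and aperiodic, with invariant distribution $\pi$. Define $\tau=\tau(M)$ as the least integer $N\geq 0$ such that for every $q\in\dk$:
\begin{itemize}
\item[(a)] $qM^N\ge\pi/2$;
\item[(b)] some convex combination of $q,qM,\dots,qM^N$ is at most $2\pi$.
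\end{itemize}
Then $1\le\tau<\infty$. By definition, $\tau$ lies between the separation time and the uniform mixing time of $M$, both taken at level $1/2$ (see \cite{LP} for these notions).

\begin{theorem}\label{thm:linear}
Let $M$ be ergodic.
\begin{itemize}
\item[1.] In every Markovian persuasion game and for every $\delta\in[0,1)$,
\[
\tfrac14\,(1-\delta)\osc v_0\ \le\ \|v_\delta-v_\infty\|_\infty\ \le\ 5\tau\,(1-\delta).
\]
\item[2.] There is a game with transition matrix $M$ and finite $B$ in which
\[
\|v_\delta-v_\infty\|_\infty\ge\tfrac17\min\{1,\tau(1-\delta)\}\qquad\text{for every }\delta\in[0,1).
\]
\end{itemize}
\end{theorem}

If $v_0$ is constant, that constant solves the recursive formula \eqref{eq:rec} below for every $\delta$, and the error is zero. In all other games the error is of exact order $1-\delta$. Since the error never exceeds $1$, the theorem determines its worst case within a factor of $35$, for each ergodic chain and each $\delta$.

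\subsection{The First-Order Term}

\begin{theorem}\label{thm:first}
Consider a Markovian persuasion game with an ergodic $M$. There is a bounded concave function $h$ such that
\[
\lim_{\delta\to1^-}\frac{v_\delta(q)-v_\infty}{1-\delta}=h(q)\qquad\text{for every }q\in\dk .
\]
The convergence is uniform on compact sets of priors with full support. The function $h$ is the least element of the class $\mathcal H$ defined in Section \ref{sec:p2}.
\end{theorem}

The class $\mathcal H$ consists of the concave solutions of the average-payoff optimality inequality that have non-negative mean under every optimal steady state. In particular, the monotone trajectory $\delta\mapsto v_\delta(\pi)$ of \cite{Sh}, extended by continuity, has a finite left derivative at $\delta=1$.

\subsection{The Optimal Rate under Arbitrary Dynamics}

We now allow transient states, periodicity, and several recurrent classes. The limit may then depend on the prior.

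\begin{theorem}\label{thm:log}
Consider Markovian persuasion games with finite $B$.
\begin{itemize}
\item[1.] For every such game, with any $M$, there are a function $v_\infty$ on $\dk$ and a constant $C$, depending on the game, such that
\[
\|v_\delta-v_\infty\|_\infty\le\frac{C}{\log\frac1{1-\delta}}\qquad\text{for every }\delta\in(0,1).
\]
\item[2.] There is such a game with $32$ states, forming two aperiodic recurrent classes, an invariant prior $\pi$, and $c>0$ such that
\[
v_\delta(\pi)-v_\infty(\pi)\ge\frac{c}{\log\frac1{1-\delta}}\qquad\text{for all $\delta$ close to $1$}.
\]
\end{itemize}
\end{theorem}

The limit is given by \eqref{eq:limit}. Finiteness of $B$ is needed: for $B=[0,1]$ convergence can be arbitrarily slow (Appendix \ref{app:slow}).

\subsection{Application to Zero-Sum Repeated Games with Incomplete Information}

In a \emph{Markov chain game} \cite{Re}, each state $\ell$ carries a matrix game $G^\ell$ with finite action sets $I$ and $J$. Only Player 1, the maximizer, observes the chain, and actions are public. In the \emph{two-sided} version \cite{GR}, Player 2 privately observes a second, independent finite chain with transition matrix $M'$, and the stage payoff depends on both states. In either model we take payoffs in $[0,1]$ and denote the discounted value by $V_\delta$.

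For an ergodic $M$, let $\kappa(M)<\infty$ be the expected number of stages that two independent copies of the chain spend apart before they first meet, maximized over their initial states.

\begin{theorem}\label{thm:games}
Let $M$ and $M'$ be ergodic.
\begin{itemize}
\item[1.] In a Markov chain game, the first item of Theorem \ref{thm:linear} and Theorem \ref{thm:first} hold for $V_\delta$. Moreover, $(V_\delta-V_\infty)/(1-\delta)$ converges uniformly on $\dk$.
\item[2.] In a two-sided Markov chain game there is a number $V_\infty$ such that
\[
\|V_\delta-V_\infty\|_\infty\le\big(\kappa(M)+\kappa(M')\big)(1-\delta)\qquad\text{for every }\delta\in[0,1).
\]
\end{itemize}
\end{theorem}

\section{The Toolbox}\label{sec:tools}

\subsection{A Common Markov Decision Problem}

Fix a finite set $S$. A \emph{move} is a family $z=(m_s)_{s\in S}$ of vectors in $\R_+^K$ whose sum $\bar z$ lies in $\dk$. Here $m_s^\ell$ is the joint probability of state $\ell$ and signal $s$. The set $Z$ of moves is compact. At the prior $q$ one chooses a move with $\bar z=q$, and the next prior is $m_sM/\|m_s\|$ with probability $\|m_s\|$. Let $Pf(z)$ be the expectation of $f$ at the next prior. If $f$ is continuous, so is $Pf$.

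For persuasion take $|S|=k+1$, and for a Markov chain game take $S=I$. The respective rewards are
\[
R(z)=\sum_{s:\,m_s\ne0}\|m_s\|\,u\Big(\frac{m_s}{\|m_s\|}\Big),\qquad
R(z)=\min_{j\in J}\sum_{i,\ell}m_i^\ell\,G^\ell(i,j).
\]
In both cases $R:Z\to[0,1]$ is upper semi-continuous. Set
\[
Tf(q)=\sup_{\bar z=q}\{R(z)+Pf(z)\}.
\]
The operator $T$ preserves order and commutes with adding constants, so it is non-expansive in the supremum norm. For persuasion, $Tf=\Cav(u+f\circ M)$ by Carath\'eodory's Theorem, where $(f\circ M)(p)=f(pM)$.

In both models, the discounted value is the value of this decision problem, is concave, and is the unique bounded solution of
\begin{equation}\label{eq:rec}
v_\delta=\lambda\,T(\delta v_\delta/\lambda);
\end{equation}
see \cite[Sections 4 and 7.1]{Sh}. In this section, Subsection \ref{sub:item1}, and Section \ref{sec:p2}, $v_\delta$ denotes the value of either model. The first lemma is a slight variant of \cite[Lemma 1]{Sh}.

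\begin{lemma}\label{lem:drift}
For all $q$ and $n$, $|v_\delta(q)-v_\delta(qM^n)|\le n\lambda$.
\end{lemma}

\begin{proof}
An uninformative move gives $v_\delta(q)\ge\delta v_\delta(qM)$. Concavity gives $v_\delta(q)\le\lambda+\delta v_\delta(qM)$. As $0\le v_\delta\le1$, the case $n=1$ follows, and we iterate.
\end{proof}

\begin{lemma}\label{lem:range}
There is a number $c$ with $\inf v_\delta\le c\le\sup v_\delta$ for every $\delta$. This holds for bounded solutions of \eqref{eq:rec} whenever $T$ preserves order and commutes with adding constants.
\end{lemma}

\begin{proof}
The function $f=\delta v_\delta/\lambda$ satisfies $Tf=f+v_\delta$. Hence
\[
f+n\inf v_\delta\le T^nf\le f+n\sup v_\delta .
\]
Since $\|T^nf-T^n0\|_\infty\le\|f\|_\infty$, we may take $c=\limsup_n T^n0(q_0)/n$ for any fixed $q_0$.
\end{proof}

\subsection{Concave Functions on Sections of the Simplex}

A \emph{section} is the intersection $F$ of $\dk$ with an affine subspace. If $p,p'\in F$, $0<\eps\le1$, and $p'\ge(1-\eps)p$, then $(p'-(1-\eps)p)/\eps\in F$. Therefore every bounded concave $f$ on $F$ satisfies
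\begin{equation}\label{eq:dom}
f(p')\ge(1-\eps)f(p)+\eps\inf_Ff .
\end{equation}

\begin{lemma}\label{lem:osc}
Let $f$ be bounded and concave on a section $F$, and let $y\in F$ and $c\ge0$. Suppose that for each $q\in F$ there are $q',q''\in F$ with
\[
q'\ge y/2,\quad f(q')\le f(q)+c,\qquad q''\le2y,\quad f(q'')\ge f(q)-c .
\]
Then $\osc_Ff\le5c$.
\end{lemma}

\begin{proof}
Normalize $\inf_Ff=0$. By \eqref{eq:dom}, $f(q)+c\ge f(q')\ge f(y)/2$ for all $q$, so $f(y)\le2c$. By \eqref{eq:dom} again, $f(y)\ge f(q'')/2\ge(f(q)-c)/2$. Thus $f(q)\le5c$.
\end{proof}

\subsection{Payoffs Generated by Finitely Many Actions}

\begin{lemma}\label{lem:real}
Suppose $u:\dk\to[0,1]$ takes finitely many values, and each set $\{u\ge r\}$ is a finite union of polytopes. Then $u$ is the sender's payoff in a persuasion game with finite $B$.
\end{lemma}

\begin{proof}
Choose linear forms $\phi_1,\dots,\phi_n$ such that each of these polytopes is cut out of $\dk$ by some of the inequalities $\phi_j\ge0$. Let $B=\{-1,0,1\}^n$, and let the receiver's expected utility be $\sum_jb_j\phi_j(p)$. Then
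\[
Q_b=\{p: b_j\phi_j(p)=|\phi_j(p)|\text{ for all }j\}.
\]
Set $V(\cdot,b)=\min_{Q_b}u$, or $0$ if $Q_b$ is empty. The resulting payoff at $p$ is at most $u(p)$. For $b=(\operatorname{sign}\phi_j(p))_j$, the set $Q_b$ contains $p$ and lies in each of the given polytopes that contains $p$. So this action yields $u(p)$.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{sec:p1}

\subsection{The Bounds for a Given Game}\label{sub:item1}

Apply Lemma \ref{lem:osc} with $F=\dk$, $y=\pi$, $f=v_\delta$, and $c=\tau\lambda$. Take $q'=qM^\tau$, and let $q''$ be the convex combination in (b). The hypotheses hold by Lemma \ref{lem:drift} and concavity. Hence $\osc v_\delta\le5\tau\lambda$. The number in Lemma \ref{lem:range} is therefore the limit $v_\infty$, and the upper bound follows.

Write $e_\delta=\|v_\delta-v_\infty\|_\infty$. Since $T0=v_0$ and $T$ is non-expansive, \eqref{eq:rec} gives $\|v_\delta-\delta v_\infty-\lambda v_0\|_\infty\le\delta e_\delta$. Consequently
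\[
\tfrac12\lambda\osc v_0\le\lambda\|v_0-v_\infty\|_\infty\le2e_\delta ,
\]
which is the lower bound.

\subsection{The Optimality of $\tau$}

For $N=\tau-1$, condition (a) or condition (b) fails at some $q$. In each case we take $u$ to be the indicator of a finite set, as Lemma \ref{lem:real} permits.

Suppose (a) fails. The inequality $p\ge\pi/2$ is preserved by $M$, so $qM^{n-1}\not\ge\pi/2$ for all $1\le n\le\tau$. Let $u$ be the indicator of $\{\pi\}$. Silence gives $v_\delta(\pi)=1$, so $v_\infty=1$. Under any policy from $q$ we have $\Pb(p_n=\pi)\,\pi\le\E p_n=qM^{n-1}$. Thus $\Pb(p_n=\pi)<1/2$ for $n\le\tau$, and $e_\delta\ge(1-\delta^\tau)/2$.

Suppose (b) fails. Let $u$ be the indicator of $A=\{q,\dots,qM^{\tau-1}\}$. From the prior $\pi$ we have $\Pb(p_n\in A)<1/2$ for all $n$, since otherwise $\E[p_n\mid p_n\in A]\le2\pi$. Hence $v_\infty\le1/2$. From the prior $q$, silence during $\tau$ stages gives
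\[
v_\delta(q)\ge1-\delta^\tau+\delta^\tau(v_\infty-e_\delta).
\]
Subtracting $v_\infty$, we obtain $2e_\delta\ge(1-\delta^\tau)/2$.

In both cases $e_\delta\ge\frac14(1-e^{-\tau\lambda})\ge\frac14(1-e^{-1})\min\{1,\tau\lambda\}\ge\frac17\min\{1,\tau\lambda\}$. \qed

\section{Proof of Theorem \ref{thm:first}}\label{sec:p2}

Call a probability measure $\eta$ on $Z$ an \emph{optimal steady state} if $\int R\,d\eta\ge v_\infty$ and
\begin{equation}\label{eq:steady}
\int Pf\,d\eta=\int f(\bar z)\,d\eta\qquad\text{for every continuous }f .
\end{equation}
Equation \eqref{eq:steady} says that the current prior and the next prior have the same law, so it extends to bounded Borel $f$. Let $\mathcal H$ be the class of bounded concave functions $f$ on $\dk$ such that
\[
Tf\le f+v_\infty\quad\text{and}\quad\int f(\bar z)\,d\eta\ge0\ \text{ for every optimal steady state }\eta .
\]

Set $w_\delta=(v_\delta-v_\infty)/\lambda$. These functions are concave and bounded by $5\tau$, and \eqref{eq:rec} becomes
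\begin{equation}\label{eq:w}
w_\delta+v_\infty=T(\delta w_\delta).
\end{equation}
Inequality \eqref{eq:dom} has two consequences. First, every bounded concave function on $\dk$ is lower semi-continuous. Second, the family $(w_\delta)$ is locally equicontinuous on the relative interior of each face of $\dk$. Hence every sequence $\delta\to1^-$ has a subsequence along which $w_\delta$ converges at every point, and locally uniformly on the relative interior of each face. Its limit $h$ is bounded and concave. It suffices to show that any such $h$ is the least element of $\mathcal H$.

\medskip
\noindent\textbf{Step 1: $h\in\mathcal H$.}
By \eqref{eq:w}, every move satisfies
\[
R(z)+\delta Pw_\delta(z)\le w_\delta(\bar z)+v_\infty .
\]
As $Pw_\delta(z)$ is a finite sum, passing to the limit gives $Th\le h+v_\infty$. Integrating the same inequality against an optimal steady state gives $\lambda\int w_\delta(\bar z)\,d\eta\ge0$. By bounded convergence, $\int h(\bar z)\,d\eta\ge0$.

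\medskip
\noindent\textbf{Step 2: $h\le f$ for every $f\in\mathcal H$.}
Fix $q$, and take a policy whose payoff is at least $v_\delta(q)-\lambda^2$. Let $z_n$ be its $n$'th move, and put $\eta_\delta=\lambda\sum_n\delta^{n-1}\operatorname{Law}(z_n)$. For bounded Borel $\phi$,
\begin{equation}\label{eq:occ}
\int\phi(\bar z)\,d\eta_\delta=\lambda\phi(q)+\delta\int P\phi\,d\eta_\delta .
\end{equation}
Using $Tf\le f+v_\infty$ and then \eqref{eq:occ}, we get
\begin{equation}\label{eq:wf}
w_\delta(q)-\lambda\le\frac1\lambda\int\big(f(\bar z)-Pf(z)\big)\,d\eta_\delta
=\frac1\delta\Big(f(q)-\int f(\bar z)\,d\eta_\delta\Big).
\end{equation}
Along a further subsequence, $\eta_\delta$ converges weakly to some $\eta$. By \eqref{eq:occ}, $\eta$ satisfies \eqref{eq:steady}. By upper semi-continuity, $\int R\,d\eta\ge v_\infty$. So $\eta$ is an optimal steady state. Since $f$ is lower semi-continuous,
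\[
\liminf\int f(\bar z)\,d\eta_\delta\ge\int f(\bar z)\,d\eta\ge0 .
\]
Now \eqref{eq:wf} yields $h(q)\le f(q)$. \qed

\section{Proof of Theorem \ref{thm:log}}\label{sec:p3}

We first study a sender who reveals nothing about the long-run behavior of the chain. This identifies $v_\infty$ and bounds $v_\delta$ from below. Two lemmas on rounding then let us compare an arbitrary policy with this restricted problem. The slow example comes last. In the first item we may assume that $\lambda$ is small, by enlarging $C$. Implicit constants depend only on the game.

\subsection{The Non-Revealing Problem}\label{sub:nr}

Let $d$ be a common multiple of the periods of the recurrent classes. Then $M^{dn}$ converges geometrically to a stochastic matrix $\Pi$, with $\Pi M=M\Pi$ and $\Pi M^d=\Pi^2=\Pi$. Let $\Delta_0$ be the set of beliefs supported on recurrent states, and let $\mathcal Y=\dk\Pi\subseteq\Delta_0$.

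The \emph{fiber} of $y\in\mathcal Y$ is the section $\{p\in\Delta_0:p\Pi=y\}$, which contains $y$. The fibers partition $\Delta_0$. The matrix $M$ maps each fiber into a fiber, and $M^d$ maps each fiber into itself. For a recurrent state $\ell$, the $\ell$'th row of $M^{dn}$ is supported within the support of the $\ell$'th row of $\Pi$. We can therefore fix a positive multiple $t$ of $d$ such that
\begin{equation}\label{eq:t}
\tfrac12\,p\Pi\le pM^t\le2\,p\Pi\qquad\text{for all }p\in\Delta_0 .
\end{equation}

For a bounded $f$ on $\Delta_0$, let $\widehat Tf$ be the function obtained by concavifying $u+f\circ M$ on each fiber separately. Put $U_N=\widehat T^N0$ and $D=5t+d$.

\begin{lemma}\label{lem:gain}
There is a function $g:\Delta_0\to[0,1]$, constant on fibers and with $g\circ M=g$, such that on $\Delta_0$
\[
|U_N-Ng|\le D\quad\text{for all }N\ge0,\qquad\text{and}\qquad v_\delta\ge g-D\lambda .
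\]
\end{lemma}

\begin{proof}
Since $0\le u\le1$, we have $U_N\le U_{N+1}\le U_N+1$. Since $U_N\circ M$ is concave on fibers, we also have $U_N\circ M\le U_{N+1}\le U_N\circ M+1$. Hence $|U_N-U_N\circ M|\le1$. By \eqref{eq:t} and Lemma \ref{lem:osc} with $q'=q''=qM^t$, we get $\osc_FU_N\le5t$ on every fiber $F$.

If $N$ is a multiple of $d$, then $\widehat T^N$ acts on functions on $F$. Hence $j\inf_FU_N\le U_{jN}\le j\sup_FU_N$ on $F$ for all $j$. For positive multiples $N,N'$ of $d$, considering $U_{NN'}$ gives $\inf_FU_N/N\le\sup_FU_{N'}/N'$. So some number lies in all the intervals $[\inf_FU_N/N,\ \sup_FU_N/N]$, and we let $g$ equal this number on $F$. Then $|U_N-Ng|\le5t$ for multiples of $d$, and $|U_N-Ng|\le D$ for all $N$. Dividing $|U_N-U_N\circ M|\le1$ by $N$ shows that $g\circ M=g$.

Next, let $p$ lie in the fiber $F$, and let $O$ be the union of the fibers containing $p,pM,\dots,pM^{d-1}$. Lemmas \ref{lem:drift} and \ref{lem:osc} give $\osc_Fv_\delta\le5t\lambda$. Every point of $O$ enters $F$ within $d$ steps, so $\sup_Ov_\delta\le v_\delta(p)+D\lambda$. The function $f=\delta v_\delta/\lambda\ge0$ satisfies $\widehat Tf\le Tf=f+v_\delta$. As $OM\subseteq O$, we obtain $U_N\le\widehat T^Nf\le f+N\sup_Ov_\delta$ on $O$. Letting $N\to\infty$ gives $g(p)\le v_\delta(p)+D\lambda$.
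\end{proof}

Let $\bar g$ be the concavification of $g$ on $\Delta_0$, and define
\begin{equation}\label{eq:limit}
v_\infty(q):=\bar g(q\Pi).
\end{equation}
By geometric convergence, we can choose a multiple $N$ of $d$, with $\log(1/\lambda)\le N=O(\log(1/\lambda))$, such that
\begin{equation}\label{eq:N}
\|qM^N-q\Pi\|\le\lambda\quad\text{and}\quad qM^N\ge(1-\lambda)\,q\Pi\qquad\text{for all }q\in\dk .
\end{equation}
Since $v_\delta$ is concave, Lemma \ref{lem:gain} gives $v_\delta\ge\bar g-D\lambda$ on $\Delta_0$. Together with Lemma \ref{lem:drift} and \eqref{eq:dom}, this yields
\begin{equation}\label{eq:lower}
v_\delta(q)\ge v_\delta(q\Pi)-(N+1)\lambda\ge v_\infty(q)-(N+1+D)\lambda .
\end{equation}

For the opposite inequality we need to follow the fibers over time. Put $\Pi_n=\Pi M^j$, where $0\le j<d$ and $j\equiv1-n\pmod d$. Then $\Pi_1=\Pi$ and $M\Pi_{n+1}=\Pi_n$. Consequently, under any policy,
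\[
Y_n:=p_n\Pi_n
\]
is a martingale with values in $\mathcal Y$. For $y\in\mathcal Y$, the set $F_n(y):=\{p\in\Delta_0:p\Pi_n=y\}$ is the fiber of $yM^{n-1}$. Thus $F_n(y)M\subseteq F_{n+1}(y)$, and $g=g(y)$ on $F_n(y)$.

\subsection{Rounding Beliefs}

We use Hoffman's bound \cite{Ho}: for every matrix $A$ there is a constant $C_A$ such that, whenever the system $Ax\le c$ is solvable, every point $x$ is within $C_A\|(Ax-c)_+\|$ of a solution. It has the following two consequences.
\begin{itemize}
\item[(H1)] Fix finitely many polytopes in $\dk$. If $\eps$ is small enough and a belief is within $\eps$ of each member of a subfamily, then these members have a common point within $O(\eps)$ of that belief. (The intersection is non-empty by compactness.)
\item[(H2)] Fix a polytope $Q$ and a matrix $A$. If $p\in Q$ and $y'\in QA$, then some $p'\in Q$ satisfies $p'A=y'$ and $\|p'-p\|=O(\|pA-y'\|)$.
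\end{itemize}

Given a constant $L\ge1$, call the belief $p'$ a \emph{$\theta$-rounding} of $p$ if
\[
\|p'-p\|\le L\theta,\qquad u(p')\ge u(p)-L\theta,\qquad (p')^\ell=0\ \text{ whenever }p^\ell\le\theta .
\]
The next lemma fixes $L$, and is the only place in the proof of the first item where finiteness of $B$ is used. Its point is that one $y'$ serves all the beliefs in question.

\begin{lemma}\label{lem:round}
There are $L\ge1$ and $\theta_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ and $y\in\mathcal Y$ there is $y'\in\mathcal Y$ such that, for every $n$, each belief $p$ that satisfies $\|p\Pi_n-y\|\le\theta$ and gives mass at most $\theta$ to the transient states has a $\theta$-rounding in $F_n(y')$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the finite family of non-empty intersections of a set $Q_b$ with a face of $\dk$. Take $p$ as in the statement, and let $b$ be the receiver's action at $p$. For $\theta<1/k$, the belief $p$ is within $2k\theta$ of the face spanned by $\{\ell:p^\ell>\theta\}$, and this face lies in $\Delta_0$. By (H1), its intersection $Q$ with $Q_b$ contains a point $p^\circ$ with $\|p^\circ-p\|\le L_1\theta$, where $L_1$ depends only on the game. Hence $\|p^\circ\Pi_n-y\|\le(L_1+1)\theta$.

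Now consider the finite family consisting of $\mathcal Y$ and the polytopes $Q'\Pi_i$, for $Q'\in\mathcal Q$ and $1\le i\le d$. By (H1), those members that are within $(L_1+1)\theta$ of $y$ have a common point $y'$ with $\|y'-y\|=O(\theta)$. This choice depends only on $y$ and $\theta$.

The polytope $Q\Pi_n$ is one of these members. By (H2), some $p'\in Q$ has $p'\Pi_n=y'$ and $\|p'-p\|=O(\theta)$. It lies in $F_n(y')$ and vanishes on the required coordinates. Since $p'\in Q_b$, we have $u(p')\ge u(p)-\|p'-p\|$.
\end{proof}

The cost of rounding is measured by
\[
\psi_\theta(q)=\sum_{\ell:\,q^\ell>0}\min\Big\{\frac{q^\ell}{\theta},\frac{\theta}{q^\ell}\Big\}.
\]
Each term integrates to $2$ against $d\theta/\theta$, so
\begin{equation}\label{eq:psi}
\int_0^\infty\psi_\theta(q)\,\frac{d\theta}\theta\le2k\qquad\text{for every }q\in\dk .
\end{equation}

\begin{lemma}\label{lem:jensen}
Let $F$ be a section and let $f:F\to[0,c]$ be concave. Let $p$ be a random belief with finitely many values and mean $q$. Suppose that on an event $A$ we are given a $\theta$-rounding $p'\in F$ of $p$. If $q'\in F$ and $\|q'-q\|\le L\theta$, then
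\[
\E[f(p')\one_A]\le f(q')+2Lc\,\psi_\theta(q).
\]
\end{lemma}

\begin{proof}
Call $\ell$ \emph{small} if $q^\ell\le\theta$, and \emph{large} otherwise. Let $A'$ be the part of $A$ on which $p^\ell\le\theta$ for all small $\ell$. By Markov's inequality, $\Pb(A\setminus A')\le\sum_{\ell\text{ small}}q^\ell/\theta$. Put
\[
m=\E[p'\one_{A'}],\qquad\eps=\min\Big\{1,\ 2L\sum_{\ell\text{ large}}\theta/q^\ell\Big\}.
\]
We claim that $(1-\eps)m\le q'$, and may assume $\eps<1$. For small $\ell$ we have $m^\ell=0$. For large $\ell$,
\[
(1-\eps)m^\ell\le(1-\eps)(q^\ell+L\theta)\le q^\ell-L\theta\le(q')^\ell .
\]
Because $F$ is a section, the remainder $q'-(1-\eps)m$ is a non-negative multiple of a point of $F$. As $f$ is concave and non-negative,
\[
f(q')\ge(1-\eps)\,\E[f(p')\one_{A'}]\ge\E[f(p')\one_A]-c\big(\eps+\Pb(A\setminus A')\big).
\]
Finally, $\eps+\Pb(A\setminus A')\le2L\psi_\theta(q)$.
\end{proof}

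\subsection{The Upper Bound}

Fix a prior $q$ and a policy, and let $N$ be as in \eqref{eq:N}. Block $j\ge0$ consists of the stages $jN+1,\dots,jN+N$. Let $\gamma_j$ be the average of $\E u(p_n)$ over this block, and set
\[
\eps_j=\E\|Y_{(j+1)N+1}-Y_{jN+1}\|^2 .
\]
Martingale increments are orthogonal and $\|\cdot\|^2\le k\|\cdot\|_2^2$, so $\sum_j\eps_j\le k$.

Fix $j\ge1$, with first stage $r=jN+1$ and last stage $s=jN+N$. Fix also $\theta\in[\lambda^{1/4},\lambda^{1/8}]$; we assume $\lambda^{1/8}\le\theta_0$. For $r\le n\le s$, let $A_n\in\mathcal F_n$ be the event that for all $r\le i\le n$ we have $\|Y_i-Y_r\|\le\theta$, and $p_i$ gives mass at most $\theta$ to the transient states. By \eqref{eq:N}, the expected transient mass at each of these stages is at most $\lambda$. Doob's and Markov's inequalities give
\begin{equation}\label{eq:bad}
\Pb(A_n^c)\le\eps_j/\theta^2+N\lambda/\theta .
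\end{equation}

Apply Lemma \ref{lem:round} to $y=Y_r$, obtaining an $\mathcal F_r$-measurable $y'$. On $A_n$, choose an $\mathcal F_n$-measurable $\theta$-rounding $p_n'\in F_n(y')$ of $p_n$. For $r\le n\le s+1$ define
\[
f_n=U_{s+1-n}-(s+1-n)g+D .
\]
By Lemma \ref{lem:gain}, $f_n$ takes values in $[0,2D]$ and is concave on fibers. The definition of $\widehat T$ gives $u\le g+f_n-f_{n+1}\circ M$ on $\Delta_0$ for $n\le s$. Also $g(p_n')=g(y')=g(p_r')$ on $A_n$. Therefore, on $A_n$,
\begin{equation}\label{eq:stage}
u(p_n)\le L\theta+\bar g(p_r')+f_n(p_n')-f_{n+1}(p_n'M).
\end{equation}

We use Lemma \ref{lem:jensen} twice. First take $F=\Delta_0$, $f=\bar g$, $p=p_r$, $A=A_r$, and $q'=q\Pi$. The mean of $p_r$ is $qM^{jN}$, which is within $\lambda\le L\theta$ of $q\Pi$. Since $A_n\subseteq A_r$ and $\bar g\ge0$,
\begin{equation}\label{eq:j1}
\E[\bar g(p_r')\one_{A_n}]\le v_\infty(q)+2L\psi_\theta(qM^{jN}).
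\end{equation}
Second, for $r\le n<s$, condition on an atom of $\mathcal F_n$ contained in $A_n$. Take $F=F_{n+1}(y')$, $f=f_{n+1}$, $p=p_{n+1}$, $A=A_{n+1}$, and $q'=p_n'M$. The conditional mean of $p_{n+1}$ is $p_nM$, which is within $L\theta$ of $q'$. Taking expectations,
\begin{equation}\label{eq:j2}
\E[f_{n+1}(p_{n+1}')\one_{A_{n+1}}]\le\E[f_{n+1}(p_n'M)\one_{A_n}]+4LD\,\E\psi_\theta(p_nM).
\end{equation}

Multiply \eqref{eq:stage} by $\one_{A_n}$, take expectations, and average over the block. By \eqref{eq:j2}, the terms involving $f_n$ telescope up to the $\psi_\theta$ errors, leaving a boundary term of at most $2D$. With \eqref{eq:bad} and \eqref{eq:j1} we obtain
\begin{align*}
\gamma_j\le v_\infty(q)&+L\theta+\frac{2D}N+\frac{\eps_j}{\theta^2}+\frac{N\lambda}\theta\\
&+2L\psi_\theta(qM^{jN})+\frac{4LD}N\sum_{n=r}^{s-1}\E\psi_\theta(p_nM).
\end{align*}
Neither $\gamma_j$ nor the beliefs appearing here depend on $\theta$. Average the inequality over $\theta\in[\lambda^{1/4},\lambda^{1/8}]$ with the probability density $8/(\theta\log(1/\lambda))$. By \eqref{eq:psi}, each $\psi_\theta$ averages to at most $16k/\log(1/\lambda)$. Hence
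\[
\gamma_j\le v_\infty(q)+O\big(1/\log(1/\lambda)\big)+\eps_j\lambda^{-1/2}\qquad\text{for all }j\ge1 .
\]

It remains to add up the blocks. Block $j$ has total discounted weight $(1-\delta^N)\delta^{jN}\le N\lambda$. The weights of its stages differ from one another by at most $\lambda(1-\delta^N)\delta^{jN}$. Making them equal within every block therefore changes the payoff by at most $N\lambda$. Block $0$ contributes at most $N\lambda$. So the discounted payoff is at most
\[
v_\infty(q)+O\big(1/\log(1/\lambda)\big)+kN\lambda^{1/2}+2N\lambda
=v_\infty(q)+O\big(1/\log(1/\lambda)\big).
\]
The constants do not depend on $q$ or on the policy. Together with \eqref{eq:lower}, this proves the first item.

\subsection{A Game with Logarithmic Convergence}

\textbf{The chain.}
A state consists of five bits $(\sigma,\xi_1,\xi_1',\xi_2,\xi_2')$. The bit $\sigma$ never changes. At each transition, $(\xi_i,\xi_i')$ is replaced by $(\xi_i',\xi_i'')$, where $\xi_1''$ and $\xi_2''$ are new independent fair bits. There are two aperiodic recurrent classes, and the uniform distribution $\pi$ is invariant. For a belief $p$ put
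\[
x=p(\sigma=1)-\tfrac12,\qquad a_i=\min_{\beta\in\{0,1\}}p(\xi_i=\beta),\qquad a_i'=\min_{\beta\in\{0,1\}}p(\xi_i'=\beta),
\]
and let $x_1=\max\{x,0\}$ and $x_2=\max\{-x,0\}$. Then $x(pM)=x(p)$ and $a_i(pM)=a_i'(p)$. The fibers are the level sets of $x$.

\textbf{The payoff.}
Define
\begin{align*}
\Sigma_0&=\{p:\ a_i'\le2a_i+x_i\ \text{ for }i=1,2\},\\
\Sigma_1&=\{p:\ a_1=a_2=\tfrac12,\ a_1'=a_2'=0\}\subseteq\Sigma_0,
\end{align*}
and $u=\frac12(\one_{\Sigma_0}+\one_{\Sigma_1})$. Both sets are finite unions of polytopes, so Lemma \ref{lem:real} applies. Within $\Sigma_0$, the uncertainty $a_i$ may double at each stage, but it can leave zero only when $x_i>0$. The bonus on $\Sigma_1$ uses up both uncertainties.

\textbf{The limit is at most $1/2$.}
On a given fiber, choose $i$ with $x_i=0$, and let $f=\one_{\{a_i>0\}}$. This function is concave, because $a_i$ is concave and non-negative. On the fiber,
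\[
2u-1\le\one_{\{a_i>0\}}-\one_{\{a_i'>0\}}=f-f\circ M .
\]
Indeed, both sides equal $1$ on $\Sigma_1$. On $\Sigma_0\setminus\Sigma_1$ the left side is $0$, and $a_i=0$ forces $a_i'=0$. Elsewhere the left side is $-1$. By induction, $U_n\le(n+f)/2$ on the fiber. Hence $g\le1/2$, and $v_\infty\le1/2$ by \eqref{eq:limit}.

\textbf{A profitable policy.}
Start from $\pi$. At each stage the sender first sends a signal about $\sigma$ alone. She then announces each $\xi_i'$, with independent errors whose probabilities lie in $[0,\frac12]$ and may depend on the signals sent so far. The five bits remain independent under the receiver's belief. In this way she can split $x$ as she wishes and then select $(a_1',a_2')$ freely, leaving $(a_1,a_2)$ unchanged.

Fix an integer $m\ge4$ and let $\eps=2^{-m}$. From any $x\in[-\eps,\eps]$, she can \emph{move to} $\eps$ by splitting $x$ between $\eps$ and $-\frac12$. The move \emph{fails}, that is, ends at $-\frac12$, with probability at most $4\eps$. Moving to $-\eps$ is symmetric. She plays in rounds of $m+2$ stages:
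\begin{itemize}
\item At the first stage, move to $x=\eps$ and select $(a_1',a_2')=(\eps,0)$.
\item At the second stage, move to $x=-\eps$ and select $(a_1',a_2')=(\eps,\eps)$.
\item At each of the next $m-1$ stages, keep $x$ and select $a_i'=2a_i$. This ends with $a_1'=a_2'=\frac12$.
\item At the last stage, keep $x$ and select $a_1'=a_2'=0$. The posterior lies in $\Sigma_1$.
\end{itemize}
From the stage of the first failure on, she selects $a_1'=a_2'=0$. All posteriors lie in $\Sigma_0$. So every stage pays at least $\frac12$, and every completed round pays an extra $\frac12$.

The first $2^{m-4}$ rounds are all completed with probability at least $1-8\eps\cdot2^{m-4}=\frac12$. They last $n_m=(m+2)2^{m-4}$ stages. For $\lambda\le1/12$, take the largest $m\geq 4$ with $\lambda n_m\le\frac12$. Then $\delta^{n_m}\ge\frac12$ and $m\le\log_2(1/\lambda)+1$. Moreover, $\lambda n_m\ge\frac16$, since $n_{m+1}\le3n_m$. We conclude that
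\[
v_\delta(\pi)-v_\infty(\pi)\ge\frac{\lambda\,2^{m-4}}8=\frac{\lambda n_m}{8(m+2)}\ge\frac1{48\,(\log_2(1/\lambda)+3)} .
\]
This proves the second item. \qed

\section{Proof of Theorem \ref{thm:games}}\label{sec:p4}

Consider a two-sided game with priors $(p,q)$, and let $p'$ be another prior for Player 1's chain $(X_n)$. We use Doeblin's coupling. While observing $(X_n)$, Player 1 can privately generate a chain $(X_n')$ with initial law $p'$ and transition matrix $M$. She draws $X_1'$ so that $\Pb(X_1\ne X_1')=\frac12\|p-p'\|$. She lets $X'$ move independently of $X$ until the two meet, and sets $X'=X$ from then on.

Let her play an optimal strategy for the priors $(p',q)$, treating $X'$ as her state. Against any strategy of Player 2, the joint law of $X'$, Player 2's states, and the actions is the same as in the game starting from $(p',q)$. The true and the simulated payoffs differ only before the meeting, and by at most $1$ per stage. Exchanging $p$ and $p'$ as well, we get
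\begin{equation}\label{eq:lip}
|V_\delta(p,q)-V_\delta(p',q)|\le\tfrac12\,\lambda\,\kappa(M)\,\|p-p'\| .
\end{equation}
The same argument applies to Player 2, so $\osc V_\delta\le\lambda(\kappa(M)+\kappa(M'))$.

The value satisfies the standard recursive formula $V_\delta=\lambda T(\delta V_\delta/\lambda)$. Here $Tf(p,q)$ is the sup-inf, over one-stage strategies, of the expected stage payoff plus the expectation of $f$ at the next pair of priors; see \cite[Section 2]{GR} for the operator and \cite[Section IV.3]{MSZ} for the general formula. This operator preserves order and commutes with adding constants. Lemma \ref{lem:range} now gives the second item.

For the first item, Subsection \ref{sub:item1} and Section \ref{sec:p2} already cover Markov chain games. By \eqref{eq:lip} with a one-state second chain, the functions $(V_\delta-V_\infty)/\lambda$ have a common Lipschitz constant. Their pointwise convergence is therefore uniform. \qed

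\appendix
\section*{Appendices}

\section{A Continuum of Actions}\label{app:slow}

Let $K=\{1,2\}$, where state $1$ is absorbing and state $2$ is left with probability $\frac12$. Let $B=[0,1]$ and $W(\ell,b)=-(b-\one_{\{\ell=2\}})^2$, so the receiver reports the probability of state $2$. Let $V(\ell,b)=\omega(b)$, where $\omega:[0,1]\to[0,1]$ is continuous, concave, and non-decreasing, with $\omega(0)=0$.

By Jensen's inequality silence is optimal, and so $v_\delta\to0$ uniformly. Starting from state $2$, the value is
\[
\lambda\sum_{n\ge0}\delta^n\omega(2^{-n})\ge\tfrac12\,\omega\big(2^{-\lceil1/\lambda\rceil}\big).
\]
Such a function $\omega$ may vanish arbitrarily slowly at $0$. Hence no rate of convergence holds for all games with this chain and $B=[0,1]$.

\section{Two Refinements of the Monotonicity Results}\label{app:mono}

For an irreducible $M$ with invariant distribution $\pi$, Shaiderman \cite[Section 3.2.1]{Sh} compares
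\[
\Phi(\delta)=v_\delta(\pi)\qquad\text{and}\qquad\Psi(\delta)=\sum_\ell\pi^\ell v_\delta(\mathbf e_\ell),
\]
where $\mathbf e_\ell$ is the point mass at $\ell$. He shows that once they meet they remain equal, and asks whether they can first meet at some $\delta_0\in(0,1)$. The second item below shows that they cannot. The first shows that the trajectory in \cite[Theorem 1]{Sh} decreases strictly until it reaches its limit.

\begin{proposition}
Consider a Markovian persuasion game and an invariant distribution $\pi$ of $M$.
\begin{itemize}
\item[1.] If $v_{\delta_1}(\pi)=v_{\delta_2}(\pi)$ for some $\delta_1<\delta_2$, then $\delta\mapsto v_\delta(\pi)$ is constant on $[\delta_1,1)$.
\item[2.] If $M$ is irreducible and $\Phi(\delta_0)=\Psi(\delta_0)$ for some $\delta_0\in[0,1)$, then $\Phi=\Psi$ on $[0,1)$.
\end{itemize}
\end{proposition}

\begin{proof}
1. Let $c$ be the common value. Take a $\delta_2$-optimal policy from $\pi$, which exists by \cite[Section 4.2]{Sh}, and put
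\[
\Gamma_m=(1-\delta_1)\sum_{n\ge1}\delta_1^{n-1}\E u(p_{m+n}),\qquad m\ge0 .
\]
The prior at stage $m+1$ has mean $\pi$, so concavity gives $\Gamma_m\le v_{\delta_1}(\pi)=c$. By Sorin's identity (\cite{So}; see \cite[Appendix B]{Sh}), the $\delta_2$-discounted payoff is
\[
c=\frac{1-\delta_2}{1-\delta_1}\Big(\Gamma_0+(\delta_2-\delta_1)\sum_{m\ge0}\delta_2^m\,\Gamma_{m+1}\Big).
\]
The weights are positive and sum to $1$, so $\Gamma_m=c$ for all $m$. From $\Gamma_{n-1}=(1-\delta_1)\E u(p_n)+\delta_1\Gamma_n$ we get $\E u(p_n)=c$ for all $n$. Thus $v_\delta(\pi)\ge c$ for every $\delta$. The reverse inequality on $[\delta_1,1)$ is \cite[Theorem 1]{Sh}.

2. The function $q\mapsto v_{\delta_0}(q)-\sum_\ell q^\ell v_{\delta_0}(\mathbf e_\ell)$ is concave and non-negative, and vanishes at the interior point $\pi$. So it vanishes identically, and $v_{\delta_0}$ is affine. Then \eqref{eq:rec} reads $v_{\delta_0}=(1-\delta_0)\Cav u+\delta_0\,v_{\delta_0}\circ M$, and $\Cav u$ is affine too. Hence $\Phi(0)=\Psi(0)$, and \cite[Corollary 1]{Sh} gives equality on $[0,1)$.
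\end{proof}

\end{document}
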